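# The Price of a Deadline in Unbiased Gradient Compression for Wireless Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In *federated edge learning* (FEEL), the server often closes each round at a deadline, and devices compress their gradients to meet it. In existing designs, the second moment of an unbiased upload is inversely proportional to the goodput, the mean number of bits delivered. We ask whether the best possible code also depends on the link only through its goodput, and show that it does not. For $d\times d$ gradients of rank $k=o(d)$, we determine the minimum variance over all unbiased codes, with its exact leading constant, under a general length-dependent outage law. Between $k$ and $d$ bits, the variance falls as the inverse *square* of the packet length. For fixed rank, the shortest optimal deadline carries about $1.81d$ bits, even when computation is free. We then find the worst-case price of a deadline over all sets of gradients. If expected-length coding reduces the training cost to a small fraction $\alpha$ of the unstructured cost, the best deadline attains the fraction $(2+o(1))\sqrt\alpha$. For some sets, no deadline and no code do better.

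## 1 Introduction

FEEL trains a shared model from gradients that edge devices send over wireless links. Compression shortens these uploads, and a deadline keeps slow devices from stalling a round. Zhang *et al.* [1] designed the two mechanisms together. In their convergence bound, each device contributes the mixed term

$$
\frac{a}{rq}=\frac{abS}{\ell q},\qquad a=\frac{\|g\|_1^2}{S\|g\|_2^2}. \tag{1}
$$

Here $g\in\mathbb R^S$ is the gradient, $r$ is the fraction of entries kept, $b$ is the number of bits per entry, $\ell=brS$ is the packet length, and $q$ is the probability of timely delivery.

The link enters (1) only through $\ell q$, so a short reliable packet is worth as much as a long one that seldom arrives. This is natural for a code made of separate $b$-bit pieces. We ask whether it holds for the best code: *does a deadline cost anything beyond the bits it excludes?*

### 1.1 Unbiased Compression in FEEL

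The sparsifier in [1] is due to Wangni *et al.* [2]. Optimal sparsifiers with a fixed number of entries were characterized in [3]. Gradients also have spectral structure, since the gradient of a fully connected layer has rank at most the batch size. ATOMO [4] therefore samples singular triples, and [5] optimizes random low-rank projections. These results optimize within a chosen representation, and they count entries or ranks.

Limits over all codes are known for the Euclidean ball [6], [7], [8], where the variance is of order $S/\ell$ under heavy compression. The corresponding lower bound for stochastic optimization appears in [9], and the exact one-bit optimum for scalars was found in [10]. For a sparse Bernoulli model, the error is again inversely proportional to the length once a packet holds a few indices [11]. These results do not determine what low rank is worth in a packet of given length.

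### 1.2 Deadlines and Length Limits in FEEL

A deadline limits the length of every packet, which is stronger than limiting the average length. For contractive compression of the sphere, the two limits differ by only $O(\log S)$ bits [7].

Nonlinear dependence on the length is known in distributed estimation. The error in estimating a distribution decays as $2^{-\ell}$ while $\ell<\log_2S$ [12]. The closest work to ours is that of Barnes, Han and Özgür [13], who bounded the Fisher information of an $\ell$-bit message by $O(\ell^2)$ for sub-exponential scores. Our converses follow their idea of bounding the centroids of quantization cells. We obtain exact constants, matching unbiased codes, the transition to long packets, and the loss that remains after the deadline is optimized. To our knowledge, these have not been determined before.

### 1.3 Contribution and Organization

- **Minimum variance for low-rank gradients:** We find the optimal replacement for (1) when the rank is $o(d)$ (Theorem 2). For short packets we also treat each spectrum separately, and the answer is an explicit Orlicz norm of the singular values (Theorem 1). When $k\ll\ell\ll d$, the variance is smaller than that of the optimal code for the Euclidean ball by a factor of order $\ell/k$.
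- **Joint code and deadline optimization:** On the Rayleigh link of [1], the optimal packet length in this range follows the rule of [1] with the SNR doubled. For fixed $k$, there are exactly $k$ asymptotically optimal deadlines (Proposition 1).
- **Worst-case price of a deadline:** Over all gradient sets, a relative cost $\alpha$ under expected-length coding becomes at most $(2+o(1))\sqrt\alpha$ under the best deadline. The exponent and the constant are sharp (Theorem 3).

*Organization:* Section 2 sets up the models. Section 3 analyzes the variance, and Section 4 optimizes the deadline. Section 5 evaluates the formulas and Section 6 concludes. The longer proofs are in the appendices.

## 2 System Models

Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm, and $u\ll v$ means $u/v\to0$.

### 2.1 Learning Model

Each of $M$ devices holds a gradient in a known set $\mathcal K\subset\{g\in\mathbb R^S:\|g\|^2\le G\}$. The server forms independent unbiased estimates, with variances at most $V_m$, and averages them with weights $p_m$. The remaining training time is bounded in [1, Problem $\mathscr P_3$] by a multiple of

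$$
T_D\Big(B_t+\sum_{m=1}^Mp_m^2\frac{V_m}{G}\Big), \tag{2}
$$

where $T_D$ is the deadline and $B_t$ describes the training state. In [1], $1+V_m/G$ is the term (1). We keep the criterion (2) and allow any unbiased code. As in [1], each upload depends only on the current gradient.

### 2.2 Communication Model

A link is a function $q$. A packet of $\ell$ bits arrives in time with probability $q(\ell)$, whatever its content, and is otherwise erased. The goodput of the link is $\sup_\ell\ell q(\ell)$.

The Rayleigh link of [1] is

$$
q(\ell)=\exp\Big(-\frac{2^{\ell/n}-1}{\gamma}\Big),\qquad n=B(T_D-T_{\sf C}), \tag{3}
$$

with bandwidth $B$, computation time $T_{\sf C}$ and mean SNR $\gamma$. On a *static link*, the deadline admits all packets up to some length and no longer ones.

### 2.3 Compression Model

The device and the server share randomness $\omega$, independent of the gradient. The device maps $(g,\omega)$, possibly at random, to a binary string. The server observes $O$, which is this string or an erasure, and outputs $\hat g(O,\omega)$.

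The code is *unbiased* if $\mathbb E\hat g=g$ for every $g\in\mathcal K$. Define

$$
V(\mathcal K,q)=\inf_{\text{unbiased codes}}\ \sup_{g\in\mathcal K}\mathbb E\|\hat g-g\|^2 .
$$

We write $V_\ell(\mathcal K)$ for the static link with limit $\ell$. A code of fixed length $\ell$ can be used on any link with $q(\ell)>0$: divide its output by $q(\ell)$, and output zero on erasure. This preserves the mean and divides the second moment by $q(\ell)$.

## 3 Unbiased Codes and Variance Analysis

In this section, we give two general bounds and then determine the minimum variance for low-rank gradients.

### 3.1 Two Basic Bounds

The first bound is the unbiased form of the classical random spherical code [14], [7].

**Lemma 1** (Spherical code). *As $m,D\to\infty$, the unit ball of $\mathbb R^D$ has an unbiased $m$-bit code with $\mathbb E\|\hat g\|^2\le(1+o(1))/(1-4^{-m/D})$.*

*Proof.* See Appendix A. ∎

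For a bounded random vector $\xi$, let

$$
\rho(R)=\sup\big\{\|\mathbb E[\xi\mid A]\|^2:\ \Pr(A)\ge e^{-R}\big\}.
$$

The event $A$ may involve additional randomness.

**Lemma 2** (Centroid bound). *Let $(g,\xi)$ be random, with $g\in\mathcal K$ and $\mathbb E\langle\theta,\xi\rangle^2\le s\|\theta\|^2$ for all $\theta$. Put $R_\ell=\ell\ln2+2\ln(\ell+2)$. Every unbiased code satisfies*

$$
(\mathbb E\langle\xi,g\rangle)^2\le\mathbb E\|\hat g\|^2\cdot\mathbb E\|\mathbb E[\xi\mid O,\omega]\|^2, \tag{4}
$$

$$
\mathbb E\|\mathbb E[\xi\mid O,\omega]\|^2\le s+\int_0^\infty e^{-x}\sup_\ell q(\ell)\rho(R_\ell+x)\,dx. \tag{5}
$$

*Proof.* Unbiasedness gives $\mathbb E\langle\xi,g\rangle=\mathbb E\langle\mathbb E[\xi\mid O,\omega],\hat g\rangle$, and Cauchy–Schwarz gives (4).

For (5), fix $\omega$. The erasure event $E$ contributes $\|\mathbb E[\xi1_E]\|^2/\Pr(E)\le s$. A string $w$ sent with probability $P(w)$ contributes at most $P(w)q(|w|)\rho(\ln(1/P(w)))$. For the transmitted string,

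$$
\Pr\Big(\ln\frac1{P(w)}>R_{|w|}+x\Big)\le\sum_{\ell\ge0}2^\ell e^{-R_\ell-x}\le e^{-x}.
$$

Since $\rho$ is nondecreasing, (5) follows. ∎

### 3.2 Minimum Variance for Low-Rank Gradients

Let gradients be $d\times d$ matrices, so that $S=d^2$. For $x\ge0$, define

$$
\psi(x)=\max_{0\le\lambda<1}\Big\{\lambda x+\tfrac12\ln(1-\lambda^2)\Big\}=y-\tfrac12\ln(1+y), \tag{6}
$$

where $y\ge0$ solves $y(1+y)=x^2$. The maximizer is $\lambda(x)=x/(1+y)$.

The function $\psi$ is convex and increasing, and $\psi(x)\le\min\{x,x^2/2\}$. It is asymptotic to $x^2/2$ at zero and to $x$ at infinity. Moreover, $\psi(\sqrt s)$ is concave in $s$, since its derivative is $1/(2+2y)$.

For $g\neq0$ with singular values $\sigma_j$, let $\|g\|_{(R)}$ be the number $t>0$ such that

$$
\sum_j\psi(\sigma_j/t)=R,
$$

and put $\|0\|_{(R)}=0$.

**Theorem 1** (Short packets). *Let $\mathcal K\ne\{0\}$ be a nonempty compact set of matrices of rank at most $k$, invariant under left and right multiplication by orthogonal matrices. If $\ell\to\infty$ and $k+\ell\ll d$, then, uniformly in $\mathcal K$,*

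$$
V_\ell(\mathcal K)=(1+o(1))\,d^2\max_{g\in\mathcal K}\|g\|_{(\ell\ln2)}^2 .
$$

*This is attained by selecting one matrix from a shared list of random rank-one matrices.*

*Proof.* See Appendix B. ∎

To cover all packet lengths, define

$$
F_k(\beta)=\max_{j\in\{1,\dots,k\}}j\,(1-e^{-\beta/j})^2,\qquad
Q(R)=\frac1kF_k\Big(\frac kd\,\psi^{-1}\Big(\frac Rk\Big)\Big). \tag{7}
$$

Both functions are nondecreasing, and $Q\le1$. Concavity of $1-e^{-x}$ and of $\psi^{-1}$ gives

$$
F_k(t\beta)\le t^2F_k(\beta),\qquad Q(tR)\le t^2Q(R)\qquad(t\ge1). \tag{8}
$$

Let $\beta_*\approx1.2564$ be the positive root of $e^\beta=1+2\beta$. It is the unique maximizer of $(1-e^{-\beta})^2/\beta$, whose maximum is $\kappa\approx0.4073$. Hence

$$
(1-e^{-\beta})^2\le F_k(\beta)\le\min\{\beta^2,\kappa\beta\}. \tag{9}
$$

**Theorem 2** (The optimal mixed term). *Let $\mathcal K_k=\{g:\operatorname{rank}g\le k,\ \|g\|^2\le G\}$. Consider any sequence of problems with $k/d\to0$ and $q(\ell)\to1$ for each fixed $\ell$. Then*

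$$
1+\frac{V(\mathcal K_k,q)}G=\frac{1+o(1)}{\sup_\ell q(\ell)\,Q(\ell\ln2)}. \tag{10}
$$

*Proof.* See Appendix C. ∎

**Remark 1** (Three regimes). Put $R=\ell\ln2$.

- If $R\ll k$, then $Q\sim2R/d^2$. The spherical code is optimal, and low rank is of no use.
- If $k\ll R\ll d$, then $Q\sim R^2/(kd^2)$. Doubling the packet divides the variance by four.
- If $R$ is at least of order $d$, then $Q\sim F_k(R/d)/k$. The optimal code describes $j$ singular triples, where $j$ attains the maximum in (7).

**Remark 2** (Goodput does not determine the variance). Let $k\ll\Gamma\ll d$, with $\Gamma$ an integer. The links $q(\ell)=1\{\ell\le\Gamma\}$ and $q(\ell)=\min\{1,\Gamma/\ell\}$ have the same goodput. By (10), and (15) below, their minimum variances are asymptotically

$$
\frac{Gkd^2}{(\Gamma\ln2)^2}\qquad\text{and}\qquad\frac{Gkd}{\kappa\Gamma\ln2}.
$$

The deadline thus costs the unbounded factor $\kappa d/(\Gamma\ln2)$.

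## 4 Joint Code and Deadline Optimization

In this section, we let the server choose the deadline, first for low-rank gradients and then for arbitrary sets.

### 4.1 Problem Formulation

To isolate the effect of the deadline, we take identical devices, $T_{\sf C}=0$ and $B_t=1/M$. Minimizing (2) is then equivalent to

$$
\mathscr P_1:\quad\min_n\ n\Big(1+\frac{V(\mathcal K,q)}G\Big).
$$

Under the law (1), with the packet length optimized, this objective does not depend on $n$. Short deadlines would cost nothing.

### 4.2 Low-Rank Gradients on the Rayleigh Link

Let $h(x)=x2^x$. For $p=1,2$, put

$$
x_p=h^{-1}\Big(\frac{p\gamma}{\ln2}\Big),\qquad c_p=(x_p\ln2)^p\exp\Big(-\frac{2^{x_p}-1}\gamma\Big).
$$

The packet length chosen in [1, Proposition 2] is $nx_1$ whenever $r<1$.

**Proposition 1.** *Consider $\mathcal K_k$ on the link (3), with $\gamma$ fixed, $n\to\infty$ and $k\ll d$.*

1. *If $n\ll k$, then $1+V/G\sim d^2/(2c_1n)$, attained with $\ell\sim nx_1$.*
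2. *If $k\ll n\ll d$, then $1+V/G\sim kd^2/(c_2n^2)$, attained with $\ell\sim nx_2$.*
3. *The objective of $\mathscr P_1$ is at least $(1-o(1))kd/(\kappa c_1)$. This value is attained when*
$$
n\sim\frac{j\beta_*d}{x_1\ln2},\qquad j\in\{1,\dots,k\}. \tag{11}
$$
*For fixed $k$, these are the only asymptotically optimal deadlines.*

*Proof.* See Appendix D. ∎

**Remark 3** (A shortest efficient deadline). In case 2, halving the deadline doubles the training cost. The shortest deadline in (11) carries $\beta_*d/\ln2\approx1.81d$ bits, whatever the SNR. For fixed $k\ge2$, the limiting objective has several isolated minima, so it is not unimodal.

### 4.3 Arbitrary Gradient Sets

For low-rank gradients, a well-chosen deadline removes the loss in Remark 2. This fails for general sets. On the static link, the optimal cost is

$$
T_{\rm dl}(\mathcal K)=\inf_{\ell\ge1}\ \ell\,\big(G+V_\ell(\mathcal K)\big).
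$$

Its counterpart without a deadline is $T_{\rm avg}(\mathcal K)=\inf L(G+v)$. This infimum is over unbiased prefix-free codes on a lossless link, with expected length at most $L$ and variance at most $v$ throughout $\mathcal K$.

We measure both costs against $T_0=SG/(2\ln2)$, the asymptotic cost of the spherical code under heavy compression. The ratio $T_{\rm avg}/T_0$ plays, for a general set, the role of $a$ in (1).

**Theorem 3** (Square-root law). *Let $\alpha\to0$ and $\alpha S\to\infty$. Over all sets $\mathcal K\subset\{g\in\mathbb R^S:\|g\|^2\le G\}$,*

$$
\sup\big\{T_{\rm dl}(\mathcal K):\ T_{\rm avg}(\mathcal K)\le\alpha T_0\big\}=(2+o(1))\sqrt\alpha\,T_0 .
$$

*Proof.* See Appendix E. ∎

**Remark 4** (What survives a deadline). If structure gives a speed-up of $1/\alpha$ with variable-length packets, a deadline retains about half its square root, and sometimes no more. The code drops packets that are too long and uses spare bits to cancel the resulting bias. This repair is related to the induced compressor of Horváth and Richtárik [15], which compresses the realized error. Ours compresses only the mean error, which is much smaller.

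## 5 Numerical Results

Table 1 evaluates the limiting formulas for a static link and fixed $k\ge2$. The cost relative to the best deadline is $\kappa\beta/F_k(\beta)$, with $\beta=\ell\ln2/d$. These values are not training experiments.

**Table 1.** Relative training cost against packet length.

| $\ell/d$ | 0.01 | 0.1 | 0.5 | 1 | 1.81 | 2.54 | 3.63 |
|---|---|---|---|---|---|---|---|
| Relative cost | 59.2 | 6.29 | 1.65 | 1.13 | 1.00 | 1.05 | 1.00 |

The penalty between optimal deadlines is mild, while the penalty for a short deadline is large. Short packets do occur. The best fixed ratio in the FEMNIST experiment of [1] corresponds to about 311 bits for a $62\times785$ parameter matrix.

At an optimal deadline, $\ell(1+V/G)\sim kd/(\kappa\ln2)\approx3.54kd$. Sampling singular triples with $b$-bit entries, as in [4], costs $2bkd$ on a flat spectrum. This is about nine times more when $b=16$.

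## 6 Conclusion

We determined the minimum variance of unbiased low-rank uploads under length-dependent outage, and the resulting optimal deadlines. We also found the exact worst-case price of a deadline over all gradient sets. The results are asymptotic, measure training time by the criterion (2), and use exponentially large shared codebooks. Efficient codes attaining the same constants are left for future work.

## Appendix A: Proof of Lemma 1

A point of the ball is the mean of a randomly signed unit vector, so it suffices to encode a unit vector $u$. Share $2^m$ independent uniform unit vectors $Z_j$, and send the index maximizing $\langle u,Z_j\rangle$. By symmetry, the selected vector has mean $\mu u$, where $\mu=\mathbb E\max_j\langle u,Z_j\rangle$. Dividing by $\mu$ gives an unbiased code with second moment $\mu^{-2}$.

Fix $\varepsilon\in(0,1)$ and let $c^2=1-4^{-(1-\varepsilon)m/D}$. Then $c^2\ge(1-\varepsilon)(1-4^{-m/D})$ and $c\sqrt D\to\infty$. The density of $\langle u,Z_1\rangle$ at $z$ is at least $\frac14\sqrt D(1-z^2)^{D/2}$. Integrating over $[(1-\varepsilon)c,c]$ gives, eventually,

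$$
\Pr\big(\langle u,Z_1\rangle\ge(1-\varepsilon)c\big)\ge\varepsilon2^{-(1-\varepsilon)m}.
$$

The maximum therefore exceeds $(1-\varepsilon)c$ with probability $1-o(1)$. Its negative part has mean at most $D^{-1/2}=o(c)$. Thus $\mu\ge(1-\varepsilon-o(1))c$, and we let $\varepsilon\to0$. ∎

## Appendix B: Proof of Theorem 1

Let $U,U'$ be independent uniform $d\times k$ matrices with orthonormal columns.

**Lemma 3.** *Let $\xi=U\operatorname{diag}(\xi_1,\dots,\xi_k)U'^{\top}$, and let $\theta$ have singular values $\theta_i$ with all $\theta_i|\xi_j|<1$. If $\Pr(A)\ge e^{-R}$, then*

$$
(d-k)\,\big\langle\theta,\mathbb E[\xi\mid A]\big\rangle\le R-\tfrac12\sum_{i,j}\ln(1-\theta_i^2\xi_j^2). \tag{12}
$$

*Proof.* Realize $U,U'$ through the QR decompositions $Z=UT$ and $Z'=U'T'$ of independent standard Gaussian matrices. The four factors are independent. Also, $\mathbb ET=\mathbb ET'=\operatorname{diag}(e_j)$, with $e_j=\mathbb E\chi_{d-j+1}\ge\sqrt{d-k}$. Hence

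$$
\xi=\mathbb E\big[Z\operatorname{diag}(\xi_j/e_j^2)Z'^{\top}\mid U,U'\big].
$$

Independent standard normals satisfy $\mathbb Ee^{szz'}=(1-s^2)^{-1/2}$. Jensen's inequality and rotation invariance therefore give

$$
\mathbb Ee^{(d-k)\langle\theta,\xi\rangle}\le\prod_{i,j}(1-\theta_i^2\xi_j^2)^{-1/2}.
$$

Finally, $\mathbb E[f\mid A]\le R+\ln\mathbb Ee^f$ for every bounded $f$. ∎

Put $R=\ell\ln2$ and $t=\max_{g\in\mathcal K}\|g\|_{(R)}$.

*Lower bound.* Let $\sigma_j$ be the singular values of a maximizer. Set

$$
x_j=\sigma_j/t,\qquad\xi_j=\lambda(x_j),\qquad H=\sum_j\xi_jx_j .
$$

By (6), $-\frac12\sum_j\ln(1-\xi_j^2)=H-R$, so $H\ge R$. Take $g=U\operatorname{diag}(\sigma_j)U'^{\top}\in\mathcal K$ and $\xi$ as in Lemma 3. Then $\langle\xi,g\rangle=tH$.

For $\|\theta\|=1$, we have $\prod_i(1-\theta_i^2\xi_j^2)\ge1-\xi_j^2$. Thus (12) gives

$$
\sqrt{\rho(R')}\le\frac{H+R'-R}{d-k}\qquad(R'\ge0). \tag{13}
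$$

The matrix $\xi$ is isotropic, so Lemma 2 applies with $s=\sum_j\xi_j^2/d^2\le H/d^2$. As $H\ge R\to\infty$, the right side of (5) is at most $(1+o(1))H^2/d^2$. By (4), $\mathbb E\|\hat g\|^2\ge(1-o(1))d^2t^2$.

Concavity of $\psi(\sqrt s)$ gives $\psi(\|g\|/t)\le R$. Hence $\|g\|=O(Rt)=o(dt)$, and the same lower bound holds for the variance.

*Upper bound.* Share the codewords $C_0=0$ and $C_j=z_jz_j'^{\top}$ for $1\le j<2^\ell$, where $z_j,z_j'$ are independent standard Gaussian vectors. Let $\mathcal C$ be the set of means of the selected codeword, over all randomized selection rules. It is convex, with support function $\mathbb E\max_j\langle\theta,C_j\rangle$.

By von Neumann's trace inequality, the set $\mathcal B=\{g:\|g\|_{(R)}\le1\}$ has support function

$$
\tau_\theta(R)=\max\Big\{\sum_i\theta_ix_i:\ x_i\ge0,\ \sum_i\psi(x_i)\le R\Big\}.
$$

We claim that, uniformly in $\theta\neq0$,

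$$
\mathbb E\max_j\langle\theta,C_j\rangle\ge(1-o(1))\tau_\theta(R). \tag{14}
$$

Fix $\varepsilon\in(0,1/2)$. Let $(x_i)$ attain $\tau=\tau_\theta(R')$, where $R'=(1-\varepsilon)R$. Convexity of $\psi$ and the bound $\psi(x)\le\min\{x,x^2/2\}$ give

$$
\tau\ge(1-\varepsilon)\tau_\theta(R),\qquad\tau\ge R'\max_i\theta_i,\qquad\tau^2\ge2R'\|\theta\|^2 .
$$

In the singular bases of $\theta$, we have $W:=\langle\theta,C_1\rangle=\sum_i\theta_i\zeta_i\zeta_i'$, with independent standard normals $\zeta_i,\zeta_i'$. Choose $x_\varepsilon$ so that $x\le(1+\varepsilon/2)\psi(x)$ for $x\ge x_\varepsilon$. Change the law of each pair independently, as follows.

- If $x_i<x_\varepsilon$, tilt it by $e^{\lambda(x_i)\zeta_i\zeta_i'}$. The product has mean $x_i$ and variance $O_\varepsilon(1)$. The log-likelihood ratio has mean $\psi(x_i)$ and variance $O_\varepsilon(x_i^2)=O_\varepsilon(\psi(x_i))$.
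- If $x_i\ge x_\varepsilon$, shift both variables by $\sqrt{x_i}$. The product has mean $x_i$ and variance $1+2x_i$. The log-likelihood ratio has mean $x_i$ and variance $2x_i$.

Under the new law, $W$ has mean $\tau$ and variance at most

$$
O_\varepsilon(\|\theta\|^2)+2\tau\max_i\theta_i=O_\varepsilon(\tau^2/R).
$$

The total log-likelihood ratio has mean at most $(1-\varepsilon/2)R$ and variance $O_\varepsilon(R)$. For large $R$, Chebyshev's inequality shows that, with probability at least $1/2$, this ratio is at most $(1-\varepsilon/4)R$ and $W\ge(1-\varepsilon)\tau$. Under the original law, therefore,

$$
\Pr\big(W\ge(1-\varepsilon)\tau\big)\ge\tfrac12e^{-(1-\varepsilon/4)R}.
$$

One of the $e^R-1$ random codewords reaches this level with probability $1-o(1)$. The maximum is nonnegative because $C_0=0$. Letting $\varepsilon\to0$ proves (14).

The set $\mathcal B$ is a neighborhood of zero, and a convex set contains the interior of its closure. So (14) implies $(1-\delta)\mathcal B\subset\mathcal C$ for some $\delta=o(1)$. Given $g\in\mathcal K$, the device uses a selection rule with mean $(1-\delta)g/t$. The server multiplies the selected codeword by $t/(1-\delta)$, which is exactly unbiased.

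The chi-square maximal inequality gives $\mathbb E\max_j\|z_j\|^2\le d+2\sqrt{dR}+2R=(1+o(1))d$. The two families of vectors are independent, so $\mathbb E\|\hat g\|^2\le(1+o(1))d^2t^2$. ∎

## Appendix C: Proof of Theorem 2

Write $\Psi=\sup_\ell q(\ell)Q(\ell\ln2)$.

*Upper bound.* Restricting the supremum to $\ell\ge\ell_0$ leaves at least $q(\ell_0)\Psi$. We can therefore choose $\ell\to\infty$ with $q(\ell)Q(R)\sim\Psi$, where $R=\ell\ln2$. Passing to subsequences leaves two cases.

Suppose $R/d\to0$, and put $x=\psi^{-1}(R/k)$. Concavity of $\psi(\sqrt s)$ shows that $\|g\|_{(R)}^2\le G/(kx^2)$ on $\mathcal K_k$. Also, $kx/d=O((k+R)/d)\to0$, so (9) gives $Q(R)\sim kx^2/d^2\to0$. The code of Appendix B has second moment at most $(1+o(1))G/Q(R)$. Dividing by $q(\ell)$ proves the bound.

Suppose instead that $\beta=R/d\ge\beta_0>0$. Then $Q(R)\sim F_k(\beta)/k$ by (8). Let $j$ attain $F_k(\beta)$. We have $\beta/j\ge\min\{\beta_0,1/2\}$. Otherwise $j\ge2$, and merging two parts of size $\beta/j<1/2$ would contradict (17) in Appendix F.

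The device picks $j$ of its $k$ singular triples uniformly without replacement, and gives each $\lfloor\ell/j\rfloor=\Omega(d)$ bits. It rounds the singular value without bias to a multiple of $\varepsilon\sqrt{G/k}$, which takes $o(d)$ bits. It divides the remaining bits equally between the two singular vectors, using independent codes from Lemma 1.

The server adds the decoded triples and multiplies by $k/j$. The result is unbiased. Given the selection, the decoded triples are independent and have orthogonal means, so

$$
\mathbb E\|\hat g\|^2\le(1+o(1))\frac kj\cdot\frac{\|g\|^2+\varepsilon^2G}{(1-e^{-\beta/j})^2}
=(1+o(1))\frac{\|g\|^2+\varepsilon^2G}{Q(R)}.
$$

Divide by $q(\ell)$ and subtract $\|g\|^2$. Since $\Psi\le1$, this gives $1+V/G\le(1+\varepsilon^2+o(1))/\Psi$. Let $\varepsilon\to0$.

*Lower bound.* We need the following lemma.

**Lemma 4.** *For $\xi=UU'^{\top}$ and $k/d\to0$, we have $\rho(R)\le(1+o(1))kQ(R)$, uniformly in $R>0$.*

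*Proof.* See Appendix F. ∎

Apply Lemma 2 with $g=\sqrt{G/k}\,\xi$ and $s=k/d^2$. Since $\|g\|^2=G$,

$$
\Big(1+\frac VG\Big)^{-1}\le\frac1{d^2}+(1+o(1))\int_0^\infty e^{-x}\sup_\ell q(\ell)Q(R_\ell+x)\,dx .
$$

Fix $\ell_0\ge1$. Using (8) for $\ell\ge\ell_0$ and monotonicity for $\ell<\ell_0$, we obtain

$$
\sup_\ell q(\ell)Q(R_\ell+x)\le\frac{\Psi}{q(\ell_0)}\Big(1+\frac{2\ln(\ell_0+2)+x}{\ell_0\ln2}\Big)^2 .
$$

Moreover, $\psi(x)\le x^2/2$ gives $\Psi\ge q(\ell_0)Q(\ell_0\ln2)\ge(2\ell_0\ln2-o(1))/d^2$. Take the limit along the sequence of problems, and then let $\ell_0\to\infty$. This yields $(1+V/G)^{-1}\le(1+o(1))\Psi$. ∎

## Appendix D: Proof of Proposition 1

Write $\ell=nx$ and $\bar q(x)=\exp(-(2^x-1)/\gamma)$. Differentiation shows that $(x\ln2)^p\bar q(x)$ has the unique maximizer $x_p$ and maximum $c_p$.

By (8), $Q(nx\ln2)/Q(n)\le\max\{1,x\ln2\}^2$, while $\bar q$ decays faster than any power. Monotone functions that converge to a continuous limit converge locally uniformly. We may therefore take limits inside the supremum in (10). The first two regimes of Remark 1 then give parts 1 and 2.

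For part 3, we have, uniformly in $R>0$,

$$
Q(R)\le(1+o(1))\frac{\kappa R}{kd}. \tag{15}
$$

To see this, put $u=R/k$. If $u\ge\sqrt{d/k}$, use $\psi^{-1}(u)\sim u$ and $F_k(\beta)\le\kappa\beta$. Otherwise, use $F_k(\beta)\le\beta^2$ and $\psi^{-1}(u)^2=O(u+u^2)$, which give $Q(R)=o(R/(kd))$.

Together with $q(\ell)\ell\ln2\le c_1n$, (15) proves the lower bound. The deadlines (11) attain it with $\ell\sim nx_1$.

Now fix $k$. If $n/d\to0$, the objective divided by $d$ diverges by part 2. It also diverges if $n/d\to\infty$, since the objective is at least $n$. If $n/d\to\nu\in(0,\infty)$, the objective divided by $d$ tends to

$$
\frac{k\nu}{\max_x\bar q(x)F_k(\nu x\ln2)}.
$$

This equals $k/(\kappa c_1)$ only if the maximizer is $x_1$ and $F_k(\beta)=\kappa\beta$ at $\beta=\nu x_1\ln2$. The latter holds exactly when $\beta\in\{\beta_*,2\beta_*,\dots,k\beta_*\}$. ∎

## Appendix E: Proof of Theorem 3

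Put $\ell_*=\sqrt\alpha\,T_0/G=\sqrt\alpha\,S/(2\ln2)$. Then $\sqrt S\ll\ell_*\ll S$, and the claimed value is $(2+o(1))G\ell_*$.

*Upper bound.* After increasing $\alpha$ by a factor $1+o(1)$, take a code with $L>0$ and $L(G+v)\le\alpha T_0$. Let $\ell=\lceil\ell_*\rceil$. Then $L\le\sqrt\alpha\,\ell$ and $Lv\le\sqrt\alpha\,G\ell$.

Run $N=\lceil\alpha^{1/3}\ell/L\rceil$ independent copies of the code. Let $\bar g$ be their average output and $\Lambda$ their total length. Then

$$
\mathbb E\|\bar g-g\|^2\le\frac vN\le\alpha^{1/6}G,\qquad
\pi:=\Pr(\Lambda>\ell)\le\frac{NL}\ell\le2\alpha^{1/3}.
$$

Dropping the copies when $\Lambda>\ell$ loses the mean $e=\mathbb E[\bar g1\{\Lambda>\ell\}]$, which the device can compute from $g$. By Cauchy–Schwarz,

$$
\|e\|\le\pi\sqrt G+\sqrt{\pi v/N}\le2\alpha^{1/3}\sqrt G+\sqrt{Lv/\ell}\le(1+o(1))\alpha^{1/4}\sqrt G .
$$

Let $E=\{\alpha^{1/6}\ell<\Lambda\le\ell\}$, so that $\Pr(E)\le2\alpha^{1/6}$. Independently, encode $e/(1-\Pr(E))$ in $\ell$ bits by Lemma 1, scaled to the uniform radius just obtained. Its output $\hat e$ satisfies

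$$
\mathbb E\|\hat e\|^2\le(1+o(1))\sqrt\alpha\,G\cdot\frac S{2\ell\ln2}\le(1+o(1))G .
$$

The device sends the $N$ copies if $\Lambda\le\ell$, and sends $\hat e$ unless $E$ occurs. With two flag bits, the packet never exceeds $(1+\alpha^{1/6})\ell+2$ bits. The estimate

$$
\hat g=\bar g\,1\{\Lambda\le\ell\}+\hat e\,1_{E^c}
$$

has mean $(g-e)+e=g$. Its root mean square error is at most

$$
\sqrt{v/N+G\pi}+(1+o(1))\sqrt G=(1+o(1))\sqrt G .
$$

Hence $T_{\rm dl}\le(2+o(1))G\ell_*$.

*Construction of a hard set.* Fix $\varepsilon\in(0,1/100)$. For each integer $j\in[\varepsilon\ell_*,3\ell_*]$, draw a list of $2^j$ independent uniform vectors in $\{\pm1\}^S$.

The mean $\bar\xi$ of any $i$ specified list entries satisfies $\mathbb E\exp((1-\varepsilon)i\|\bar\xi\|^2/2)\le\varepsilon^{-S/2}$. There are at most $(e2^j/i)^i$ choices of entries. Apply a union bound, allowing failure probability $e^{-i}$ for each size $i$. For large $S$, this shows that we can fix a list in which every set of $i\ge S^2$ entries has

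$$
\|\bar\xi\|^2\le\frac2{1-\varepsilon}\Big(\ln\frac{2^j}i+3\Big). \tag{16}
$$

Scale this list to squared norm $G_j=(1-\varepsilon)\alpha T_0/j=o(G)$. Let $\mathcal K$ be the union of the scaled lists.

*Its cost without a deadline.* Put $L_0=\sqrt{\alpha T_0/G}$, so that $1\ll L_0\ll\ell_*$. For a gradient in list $j$, the device sends a flag bit. With probability $L_0/j$ it also sends $j$ and the index in the list, and the server outputs $jg/L_0$. Otherwise the server outputs zero.

This code is unbiased. Its expected length is $(1+o(1))L_0$ and its second moment is $(1-\varepsilon)\alpha T_0/L_0$. Since $L_0G=o(\alpha T_0)$, we have $T_{\rm avg}(\mathcal K)\le\alpha T_0$ eventually.

*Its cost with a deadline.* A limit $\ell\ge2\ell_*$ costs at least $2G\ell_*$. For $\ell<2\ell_*$, put $j=\lceil\ell+\varepsilon\ell_*\rceil$. Let $\xi$ be a uniform entry of the unscaled list $j$, and let $g=\sqrt{G_j/S}\,\xi$.

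Given $\omega$, the observation takes at most $2^{\ell+1}$ values. Values of probability below $S^22^{-j}$ contribute at most $2S^32^{-\varepsilon\ell_*}=o(1)$ to $\mathbb E\|\mathbb E[\xi\mid O,\omega]\|^2$.

For a value of larger probability $P$, put $i=\lfloor2^jP\rfloor$. The conditional law of the index has atoms at most $1/i$, so it is a mixture of uniform laws on sets of size $i$. By (16), its centroid has squared norm at most $2(\ln(1/P)+4)/(1-\varepsilon)$. The entropy of the observation is at most $(\ell+1)\ln2$, and so

$$
\mathbb E\|\mathbb E[\xi\mid O,\omega]\|^2\le\frac{2(\ell+8)\ln2}{1-\varepsilon}.
$$

Now use (4), with $\langle\xi,g\rangle^2=G_jS$ and $\alpha T_0S=2G\ell_*^2\ln2$. This gives

$$
\frac{\ell(G+V_\ell)}G\ge(1-o(1))\ell+(1-\varepsilon)^2\frac{\ell_*^2}j\cdot\frac\ell{\ell+8}.
$$

If $\ell\le\varepsilon\ell_*$, the last term is at least $(1-\varepsilon)^2\ell_*/(27\varepsilon)>2\ell_*$. Otherwise $\ell/(\ell+8)\to1$ and $\ell\ge j-\varepsilon\ell_*-1$. The arithmetic–geometric mean inequality then bounds the right side below by $(2-3\varepsilon-o(1))\ell_*$. Let $\varepsilon\to0$. ∎

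## Appendix F: Proof of Lemma 4

We first show that all $\beta_1,\dots,\beta_k\ge0$ satisfy

$$
\sum_{i=1}^k(1-e^{-\beta_i})^2\le F_k\Big(\sum_i\beta_i\Big). \tag{17}
$$

Maximize the left side with the sum fixed. For two entries, put $u=e^{-\beta_1}$ and $v=e^{-\beta_2}$. With $uv$ fixed, $(1-u)^2+(1-v)^2$ is strictly convex in $u+v$. At a maximum, therefore, the two entries are equal or one is zero. All positive entries are thus equal, which proves (17).

For the lemma, it suffices to consider sequences of three kinds.

*Case 1: $R/d\to0$.* Put $x=\psi^{-1}(R/k)$. Apply (13) with all $x_j=x$ and $R'=R$, and divide by $\lambda(x)$. This gives $\rho(R)\le(kx/(d-k))^2$. Since $kx/d\to0$, the bound is $(1+o(1))kQ(R)$ by (9).

In the other two cases, put $\beta=R/d$. Since $\psi^{-1}(u)\ge u$, it suffices to show $\rho(R)\le(1+o(1))F_k(\beta)$.

*Case 2: $\beta/k\to\infty$.* Here $\rho(R)\le k\sim F_k(\beta)$.

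*Case 3: $\beta_0\le\beta\le Kk$ for positive constants $\beta_0,K$.* Taking $j=\min\{k,\lceil\beta\rceil\}$ in (7) gives $F_k(\beta)\ge c\beta$, where $c=c(\beta_0,K)>0$.

Fix $\eta\in(0,1/4)$ and an event $A$ with $\Pr(A)\ge e^{-R}$. Write $\mathbb E[\xi\mid A]=H_1+H_2$, where $H_1$ contains the singular values above $\eta$ and $H_2$ contains the others. For $\|\theta\|_{\rm op}\le1$, (12) applied to $\theta/2$ gives

$$
\frac{d-k}2\,\langle\theta,H_1+H_2\rangle\le R+\frac k4\|\theta\|^2 .
$$

Take first $\theta=H_2/\eta$, and then the partial isometry with the singular vectors of $H_1$. For small $k/d$, these choices yield

$$
\|H_2\|^2\le3\eta\beta,\qquad\operatorname{rank}H_1\le3\beta/\eta .
$$

Choose a positive even integer $m$ with $\operatorname{rank}H_1\le m\le3\beta/\eta+2$. Then $m=o(d)$ and $mk=o(R)$.

Let the $d\times m$ matrices $P,P'$ have orthonormal columns that include the left and right singular vectors of $H_1$, respectively. Put $X=P^{\top}U$ and $Y=P'^{\top}U'$. By Jensen's inequality, $\|H_1\|^2\le\mathbb E[\|XY^{\top}\|^2\mid A]$.

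Let $1-u_i^2$ and $1-v_i^2$, with $u_i,v_i\ge0$, be the ordered eigenvalues of $X^{\top}X$ and $Y^{\top}Y$. The trace inequality and (17) give

$$
\|XY^{\top}\|^2\le\sum_{i=1}^k(1-u_i^2)(1-v_i^2)\le\sum_{i=1}^k(1-u_iv_i)^2\le F_k(W/d),
$$

where

$$
W=-\frac d2\ln\big[\det(I-X^{\top}X)\det(I-Y^{\top}Y)\big].
$$

Before conditioning on $A$, the two determinants are independent, and each has Wilks' distribution [16, Sec. 8.4]. That is, each is a product of independent variables $\mathrm{Beta}(a_i,m/2)$, with $a_i=(d-m-i+1)/2$ for $1\le i\le k$.

Eventually $a_i\ge(1-\eta)d/2$. With $s=(1-2\eta)d/2$, the moment of order $-s$ of one factor is

$$
\prod_{l=0}^{m/2-1}\frac{a_i+l}{a_i+l-s}\le\eta^{-m/2}.
$$

Thus $\mathbb Ee^{(1-2\eta)W}\le\eta^{-mk}$. Markov's inequality gives, for $x\ge0$,

$$
\Pr\big((1-2\eta)W>R+mk\ln(1/\eta)+x\ \big|\ A\big)\le e^{-x}.
$$

By (8), $F_k(W/d)\le F_k(\beta)\max\{1,W/R\}^2$. Since $R\to\infty$ and $mk=o(R)$, we conclude that

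$$
\|\mathbb E[\xi\mid A]\|^2=\|H_1\|^2+\|H_2\|^2\le\Big(\frac{1+o(1)}{(1-2\eta)^2}+\frac{3\eta}c\Big)F_k(\beta),
$$

uniformly in $A$. Let $\eta\to0$. ∎
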